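\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\VI}{\operatorname{VI}}
\newcommand{\SOL}{\operatorname{SOL}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ntot}{N_{\mathrm{tot}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textsl{(#1):}}}
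\newcommand{\oprocend}{\hfill$\bullet$}

\title{Learning CVaR-based Wardrop equilibria without monotonicity: optimal sample and iteration complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies variational inequalities (VIs) whose map is the conditional value-at-risk (CVaR) of uncertain costs that can be sampled only at the current iterate. Existing guarantees in this model assume that the map is monotone. That assumption fails for CVaR-based routing games, even though every realization of such a game is monotone. We remove the assumption and determine the price of doing so. Consider a network with $m$ edges, unknown nondecreasing Lipschitz edge costs, and arbitrarily correlated uncertainty. We show that an $\epsilon$-approximate equilibrium at risk level $\alpha$ can be found with $\tilde O(m/(\alpha\epsilon^2))$ iterations and $\tilde O(m/(\alpha^2\epsilon^4))$ samples. We then prove that both bounds are optimal up to polylogarithmic factors, already for one origin-destination pair on a series-parallel network. The lower bounds are unconditional, and the one on iterations holds for any batch size. The upper bounds follow from a result for general nonmonotone CVaR-based VIs. They concern samples and iterations, and not running time.
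\end{abstract}

\section{Introduction}

Travelers who face uncertain delays care about how bad a route can be, as well as about its average. If each of them minimizes the conditional value-at-risk (CVaR) of travel time, the resulting equilibrium solves a variational inequality (VI) whose components are CVaRs of random costs. A planner who wants to find this equilibrium rarely knows the cost functions or the distribution of the uncertainty. The planner can try a flow and record the delays it produces, but does not learn what the delays on those same days would have been under another flow. We ask how many flows must be tried, and how many observations must be made, before an approximate equilibrium can be named.

\subsubsection*{Literature review}
Risk-averse Wardrop equilibria are studied in \cite{OS,NS,CT}, and the CVaR-based version in \cite{C19}. Our starting point is the work of Verbree and Cherukuri \cite{VC}. They give three stochastic approximation (SA) schemes for CVaR-based VIs, prove asymptotic convergence to a neighborhood of the solution under strict monotonicity, and raise the questions of sample complexity and acceleration. Their sufficient condition for monotonicity requires the noise to be additive and independent of the decision. Monotonicity also underlies the finite-sample theory of expectation-based VIs \cite{JNT,JLZ} and recent guarantees for risk-sensitive games \cite{HGMR}. Sample average approximation \cite{C19,C22} does without it and needs a number of samples of order $\epsilon^{-2}$, up to logarithms, to approximate the map within $\epsilon$. However, it requires each sampled cost function to be available at every decision.

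Without any structure, finding an approximate fixed point or Nash equilibrium takes exponentially many queries \cite{HPV,Bab}. Payoff queries in congestion games with deterministic additive costs are studied in \cite{FGGS}. The closest precedent for our algorithm is due to Goldberg and Roth \cite{GR}, who find equilibria of concisely represented games with polynomially many queries by repeatedly solving a candidate game and testing its solution. We follow this plan. We combine it with multiplicative updates made only after a failed test, as in \cite{HR}, and with a hierarchy of exponential weights, as in \cite{CGGG}. The lower bound uses the embedding of a line in a fixed-point problem from \cite{HPV,Rub}, an encoding related to random access codes \cite{ALMO}, and a comparison of instances in the spirit of \cite{Aar}. To our knowledge, the complexity of learning a CVaR-based Wardrop equilibrium from sampled cost values was not known.

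\subsubsection*{Statement of Contributions}
Our \emph{first contribution} is an algorithm for CVaR-based VIs that needs no monotonicity and no assumption on densities. Its number of iterations is controlled by the metric entropy of the class in which a single realization of the cost lies. For routing games with $m$ edges, it needs $\tilde O(m/(\alpha\epsilon^2))$ iterations and $\tilde O(m/(\alpha^2\epsilon^4))$ samples. Our \emph{second contribution} is a matching lower bound on both quantities. It shows that no acceleration is possible for these games. It also shows that observing cost values instead of cost functions raises the sample complexity by a factor of at least $1/(\alpha\epsilon^2)$, up to logarithms. The main new construction stores about $m/(\alpha\epsilon^2)$ bits in the correlations between $m$ edges. Any one flow exposes only a few of these bits, and an approximate equilibrium cannot be found without exposing a constant fraction of the places where they are stored.

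\section{Preliminaries}

\subsubsection{Notation}
We write $[N]:=\{1,\dots,N\}$ and $[x]^+:=\max(x,0)$, and $\one[\cdot]$ is an indicator. The norm $\norm{\cdot}$ is Euclidean, and $\Pi_\XX$ is the Euclidean projection onto $\XX$. The symbol $O(\cdot)$ hides absolute constants. The symbol $\tilde O(\cdot)$ also hides factors polylogarithmic in the problem parameters, including the number of paths.

\subsubsection{Variational inequalities}
Let $\HH\subset\real^n$ be nonempty, compact and convex, and let $F:\HH\to\real^n$ be continuous. Define
\[
\gap(h):=\max_{h'\in\HH}\,(h-h')^\top F(h).
\]
The solution set $\SOL(\HH,F)$ of $\VI(\HH,F)$ consists of the points $h\in\HH$ with zero gap. It is nonempty \cite[Corollary 2.2.5]{FP}. We call $F$ monotone if $(F(h)-F(h'))^\top(h-h')\ge0$ for all $h,h'\in\HH$.

\subsubsection{Conditional Value-at-Risk}
For $\alpha\in(0,1]$ and a bounded random variable $Z$,
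\begin{equation}\label{eq:cvar}
\CVaR_\alpha[Z]:=\min_{\eta\in\real}\big\{\eta+\alpha^{-1}\Eb[Z-\eta]^+\big\}.
\end{equation}
A number $\eta$ attains the minimum if and only if
\begin{equation}\label{eq:quantile}
\Pb(Z>\eta)\le\alpha\le\Pb(Z\ge\eta).
\end{equation}
Changing $Z$ by at most $t$ almost surely changes its CVaR by at most $t$. See \cite[Chapter 6]{SDR} for these facts. When $1/\tau$ is a positive integer, we put $\Theta_\tau:=\{0,\tau,2\tau,\dots,1\}$.

\begin{lemma}\longthmtitle{Tail means and the CVaR}\label{le:tail}
Let $Z,Z'$ take values in $[0,1]$, and put $\mu(\eta):=\Eb[Z-\eta]^+$ and $\mu'(\eta):=\Eb[Z'-\eta]^+$.
\begin{enumerate}
\item[(i)] If $t\in[0,1]$ and $|\mu'(\eta)-\mu(\eta)|\le t(\alpha+\mu(\eta))$ for all $\eta\in\Theta_\tau$, then $|\CVaR_\alpha[Z']-\CVaR_\alpha[Z]|\le2t+\tau$.
\item[(ii)] Fix $\eta\in[0,1]$. The mean $\hat\mu$ of $N$ independent copies of $[Z-\eta]^+$ satisfies $|\hat\mu-\mu(\eta)|\le\tau(\alpha+\mu(\eta))$ with probability at least $1-2e^{-N\alpha\tau^2/3}$.
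\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi,\phi'$ be the objectives in \eqref{eq:cvar} for $Z,Z'$. On $\Theta_\tau$ we have $(1-t)(1+\phi)\le1+\phi'\le(1+t)(1+\phi)$. Since $\phi(1)=1$, their minima over $\Theta_\tau$ differ by at most $2t$. Each objective has a minimizer in $[0,1]$, and rounding it up to $\Theta_\tau$ adds at most $\tau$. This proves (i).

For (ii), the variable $[Z-\eta]^+$ lies in $[0,1]$ and has variance at most $\mu=\mu(\eta)$. Bernstein's inequality \cite{BLM} gives $\Pb(|\hat\mu-\mu|>t)\le2\exp(-Nt^2/(2\mu+2t/3))$. Take $t=\tau(\alpha+\mu)$.
\end{proof}

\section{Problem statement and motivating example}

Let $\xi$ be a random element with unknown distribution, and let $C(\cdot,\xi):\HH\to[0,1]^n$ be continuous for every $\xi$. We wish to solve $\VI(\HH,F)$, where
\begin{equation}\label{eq:F}
F_i(h):=\CVaR_\alpha[C_i(h,\xi)],\qquad i\in[n].
\end{equation}
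At iteration $k$, a \emph{sampling scheme} chooses a point $h^k\in\HH$ and a batch size $N_k$. It then observes the vector $C(h^k,\xi)$ for $N_k$ fresh independent draws of $\xi$. Its choices and its final output $h\in\HH$ may depend in any way on earlier observations and on internal randomness. This is the information available to the projected algorithm of \cite{VC}. The model also covers accelerated and multilevel variants whose iterates are feasible.

\subsection{CVaR-based routing games}
Take a directed network with $m$ edges, possibly parallel, and a set of origin-destination (OD) pairs. The pair $w$ has a demand $D_w$ and a set $\PP_w$ of paths. There are $n$ paths in total, every edge lies on one of them, and $\sum_wD_w=1$. The feasible set and the edge flows are
\[
\HH=\Big\{h\in\real^n_{\ge0}:\ \sum_{p\in\PP_w}h_p=D_w\ \text{for all }w\Big\},\qquad f_e=\sum_{p\ni e}h_p .
\]
The cost of path $p$ is $C_p(h,\xi)=\sum_{e\in p}c_e(f_e,\xi)$. We call the costs \emph{$L$-admissible} if, for every $\xi$,
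\begin{itemize}
\item each $c_e(\cdot,\xi):[0,1]\to\real_{\ge0}$ is nondecreasing and $L$-Lipschitz, and
\item $\sum_{e\in p}c_e(1,\xi)\le1$ for each path $p$.
\end{itemize}
The second condition fixes the unit of time. Nothing is assumed about the dependence between edges. A scheme knows the network, the demands, $\alpha$ and $L$.

A flow $h\in\HH$ is an \emph{$\epsilon$-equilibrium} if $F_p(h)\le F_{p'}(h)+\epsilon$ whenever $p,p'\in\PP_w$ and $h_p>0$. This implies the weaker property
\[
\gap(h)=\sum_w\sum_{p\in\PP_w}h_p\Big(F_p(h)-\min_{p'\in\PP_w}F_{p'}(h)\Big)\le\epsilon .
\]

For each $\xi$, the map $C(\cdot,\xi)$ is the gradient of a convex function and hence monotone. The map $F$ need not be. For example, let two parallel edges $a,b$ be followed by two parallel edges $1,2$, and let $\alpha=1/2$. With probability $1/2$, edge $a$ costs $1/2$ and edge $1$ costs $f_1/2$. Otherwise, edge $b$ costs $1/2$ and edge $2$ costs $f_2/2$. All remaining costs are zero. Then
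\[
(F_{a1},F_{a2},F_{b1},F_{b2})=\tfrac12(1+f_1,\,1,\,1,\,1+f_2).
\]
For $h'-h=t(1,1,-2,0)$ we get $(F(h')-F(h))^\top(h'-h)=-t^2/2$.

\subsection{Main result}

\begin{theorem}\longthmtitle{Complexity of learning a CVaR-based Wardrop equilibrium}\label{th:main}
Let $m\ge2$, $L\ge1$, $\alpha\in(0,1]$, $\epsilon\in(0,1)$, and $\Lambda:=\log_2(2mL/(\alpha\epsilon))$.
\begin{enumerate}
\item[(i)] For every network with $m$ edges and $n$ paths, and every $\beta\in(0,1)$, there is a sampling scheme that uses
\[
O\Big(\frac{m\Lambda^3}{\alpha\epsilon^2}\Big)\ \text{iterations, with}\quad O\Big(\frac{\Lambda+\log(n/\beta)}{\alpha\epsilon^2}\Big)\ \text{samples in each,}
\]
and returns an $\epsilon$-equilibrium with probability at least $1-\beta$ for all $L$-admissible costs.
\item[(ii)] There is an absolute constant $c_0$ with the following property. Let $L=1$, $\alpha\le1/2$, $m\ge\Lambda^{c_0}$ and $\epsilon\le\Lambda^{-c_0}$. Then there is a series-parallel network with one OD pair, at most $m$ edges, all paths allowed, and $\log n\le\Lambda^{c_0}$, on which any scheme that achieves $\gap(h)\le\epsilon$ with probability at least $2/3$ for all $1$-admissible costs needs, in the worst case, at least
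\[
\frac{m}{\alpha\epsilon^2\Lambda^{c_0}}\ \text{iterations}\qquad\text{and}\qquad\frac{m}{\alpha^2\epsilon^4\Lambda^{c_0}}\ \text{samples}.
\]
The first bound holds whatever the batch sizes. Both hold even if each sample reveals the cost of every edge.
\end{enumerate}
\end{theorem}

We prove (i) in Section~\ref{sec:upper} and (ii) in Section~\ref{sec:lower}.

\section{An algorithm for solving $\VI(\HH,F)$ without monotonicity}\label{sec:upper}

Suppose that $C(\cdot,\xi)$ always belongs to a known class $\CC$ of continuous maps $\HH\to[0,1]^n$. Equip $\CC$ with the distance $\max_{h,i}|c_i(h)-c'_i(h)|$. Let $H(\delta)$ be the logarithm of the least number of sets of diameter at most $\delta$ that cover $\CC$, and assume that it is finite for all $\delta>0$.

The algorithm maintains a probability distribution on $\CC$ as a model of the uncertainty. It solves the VI of the model and samples the true costs at the solution. If the model agrees with the samples at this one point, the point approximately solves the true VI. Otherwise the model is corrected.

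\subsection{Reweighting algorithm}
Given $\epsilon,\beta\in(0,1)$, set
\[
\tau:=\frac1{\lceil34/\epsilon\rceil},\qquad J:=\Big\lceil\log_2\frac1{\alpha\tau}\Big\rceil,\qquad\kappa:=\frac\tau J,\qquad\lambda_j:=2^{j-3}\kappa,
\]
\begin{equation}\label{eq:KN}
K:=1+\Big\lfloor\frac{4J}{\alpha\tau^2}\sum_{j=1}^J2^{-j}H(2^{-j})\Big\rfloor,\qquad
N:=\Big\lceil\frac3{\alpha\tau^2}\log\frac{2Kn|\Theta_\tau|}\beta\Big\rceil .
\end{equation}
Turn optimal covers into partitions and take successive common refinements. This gives a tree of cells with root $\CC$ at level $0$. A cell at level $j\le J$ has diameter at most $2^{-j}$, and a cell at level $j-1$ is partitioned into at most $\exp H(2^{-j})$ children. Fix a representative in each cell of level $J$.

At iteration $k$, every cell $A$ other than the root has a weight $w_k(A)$, and the weights of siblings sum to one. Initially, siblings have equal weights. Descending from the root according to the weights produces a random representative, whose law we denote by $Q_k$. The \emph{reweighting algorithm} performs the following steps for $k=1,\dots,K$.
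\begin{enumerate}
\item Let $F^k_i(h)$ be the CVaR at level $\alpha$ of $c_i(h)$ when $c\sim Q_k$. The map $F^k$ is continuous. Choose $h^k\in\SOL(\HH,F^k)$.
\item Draw $N$ samples at $h^k$. For each $i\in[n]$ and $\eta\in\Theta_\tau$, consider the test function $g(c):=[c_i(h^k)-\eta]^+$. Let $\hat\mu$ be its mean over the samples and $q$ its mean under $Q_k$. The test \emph{fails} if
\begin{equation}\label{eq:test}
|\hat\mu-q|>6\tau(\alpha+\hat\mu).
\end{equation}
If no test fails, return $h^k$.
\item Otherwise, let $g_k$ be a failed test and let $\sigma_k\in\{\pm1\}$ be the sign of $\hat\mu-q$ for it. Let $M_k(A)$ be the mean of $g_k$ when the descent starts from the cell $A$. For each $j\in[J]$ and each cell $A$ at level $j$, set
\begin{equation}\label{eq:update}
w_{k+1}(A)\ \propto\ w_k(A)\exp\big(\lambda_j(\sigma_k-j\kappa)M_k(A)\big),
\end{equation}
normalizing among siblings.
\end{enumerate}
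If all $K$ iterations reach step 3, return any feasible point.

The drift $j\kappa$ in \eqref{eq:update} lets each level absorb the second-order error of the next one. Only the mean of the test function then remains in the error term. This is why the bound below has the factor $1/\alpha$ and not $1/\alpha^2$.

\begin{proposition}\longthmtitle{Convergence of the reweighting algorithm}\label{pr:upper}
With probability at least $1-\beta$, the algorithm stops in step 2 at some iteration $k\le K$, and
\[
\norm{F(h^k)-F^k(h^k)}_\infty\le\epsilon/2 .
\]
In particular, $\gap(h^k)\le\frac\epsilon2\max_{h,h'\in\HH}\norm{h-h'}_1$.
\end{proposition}
\begin{proof}
For a test function $g$, let $\mu:=\Eb\,g(C(\cdot,\xi))$, where $\xi$ is independent of the run. The samples of iteration $k$ are drawn after $h^k$ is chosen. By Lemma~\ref{le:tail}(ii) and a union bound, with probability at least $1-\beta$ all tests in all iterations satisfy
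\begin{equation}\label{eq:good}
|\hat\mu-\mu|\le\tau(\alpha+\mu).
\end{equation}
Fix a run on which this holds. Since $\tau\le1/34$, a test that does not fail satisfies
\[
|\mu-q|\le\big(6(1+\tau)+1\big)\tau(\alpha+\mu)\le8\tau(\alpha+\mu).
\]
If the algorithm stops in step 2 of iteration $k$, Lemma~\ref{le:tail}(i) therefore gives $\norm{F(h^k)-F^k(h^k)}_\infty\le17\tau\le\epsilon/2$. The bound on the gap follows from $h^k\in\SOL(\HH,F^k)$.

Suppose instead that all $K$ iterations reach step 3. Let $\mu_k$ and $q_k$ be the true mean and the model mean of $g_k$. By \eqref{eq:test} and \eqref{eq:good},
\begin{equation}\label{eq:progress}
\sigma_k(\mu_k-q_k)\ge\big(6(1-\tau)-1\big)\tau(\alpha+\mu_k)\ge4\tau(\alpha+\mu_k).
\end{equation}

Fix a cell $A'$ at level $j-1$, and draw a child $A$ according to $w_k$. The variable $M_k(A)$ is nonnegative and has mean $M_k(A')$. Since $g_k$ is $1$-Lipschitz on $\CC$, its values lie in an interval of length $2^{1-j}$. Taking its second moment about its smallest value shows that its variance is at most $2^{1-j}M_k(A')$. As $|\sigma_k-j\kappa|\le2$, the centered variable
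\[
Y:=\lambda_j(\sigma_k-j\kappa)\big(M_k(A)-M_k(A')\big)
\]
satisfies $|Y|\le\kappa/2\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
\[
\log\Eb e^Y\le\Eb Y^2\le4\lambda_j^2\,2^{1-j}M_k(A')=\lambda_j\kappa M_k(A').
\]
Thus the logarithm of the normalizing constant in \eqref{eq:update} is at most $\lambda_j(\sigma_k-(j-1)\kappa)M_k(A')$. For every child $A$ of $A'$, it follows that
\[
(\sigma_k-j\kappa)M_k(A)-\big(\sigma_k-(j-1)\kappa\big)M_k(A')\le\frac1{\lambda_j}\log\frac{w_{k+1}(A)}{w_k(A)} .
\]
Summed over $k\in[K]$, the right-hand side is at most $H(2^{-j})/\lambda_j$.

Now take any $c\in\CC$ and let $A_0\supseteq\dots\supseteq A_J$ be the cells containing it. Sum the last inequality over $k$ and along this chain. The left-hand side telescopes in $j$, and $M_k(A_0)=q_k$. Hence
\[
\sum_{k=1}^K\big((\sigma_k-\tau)M_k(A_J)-\sigma_kq_k\big)\le\frac{8J}\tau\sum_{j=1}^J2^{-j}H(2^{-j}).
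\]
Moreover, $|M_k(A_J)-g_k(c)|\le2^{-J}\le\alpha\tau$. Replace $M_k(A_J)$ by $g_k(c)$, put $c=C(\cdot,\xi)$, and integrate over $\xi$ with the run fixed. This gives
\[
\sum_{k=1}^K\big(\sigma_k(\mu_k-q_k)-\tau\mu_k-2\alpha\tau\big)\le\frac{8J}\tau\sum_{j=1}^J2^{-j}H(2^{-j}).
\]
By \eqref{eq:progress}, each term on the left is at least $2\alpha\tau$. This contradicts the choice of $K$ in \eqref{eq:KN}.
\end{proof}

\subsection{Application to routing games}

\begin{lemma}\longthmtitle{Entropy of admissible costs}\label{le:entropy}
Let $\CC$ be the class of path cost maps arising from deterministic $L$-admissible costs on a network with $m$ edges, where $L\ge1$. Then $H(\delta)=O\big(m\delta^{-1}\log(2mL/\delta)\big)$ for $\delta\in(0,1]$.
\end{lemma}
\begin{proof}
Put $s:=\lceil4/\delta\rceil$ and $M:=\lceil Lms\rceil$. For each edge, let $u_e$ be the smallest positive multiple of $1/m$ with $u_e\ge c_e(1)$. There are at most $m$ possible values, and $\sum_{e\in p}u_e\le2$ for each path.

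Record $u_e$ and the integers $\lfloor s\,c_e(t/M)/u_e\rfloor$ for $t=0,\dots,M$. These integers form a nondecreasing sequence in $\{0,\dots,s\}$, so there are at most $m(M+2)^s$ records per edge. Between consecutive points $t/M$, the function $c_e$ grows by at most $L/M\le u_e/s$. Two functions with the same record therefore differ by at most $2u_e/s$ everywhere. If all edges have the same records, the path costs differ by at most $4/s\le\delta$. Hence $H(\delta)\le m\log m+ms\log(M+2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
We have $J=O(\Lambda)$, and $2^{-j}H(2^{-j})=O(m\Lambda)$ for $j\le J$ by Lemma~\ref{le:entropy}. So $K$ and $N$ in \eqref{eq:KN} have the stated orders. Every path used by the returned flow minimizes $F^k_p(h^k)$ within its OD pair. By Proposition~\ref{pr:upper}, with probability at least $1-\beta$ it also minimizes $F_p(h^k)$ up to $\epsilon$.
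\end{proof}

\begin{remark}\longthmtitle{Computational aspects}
The tree has exponentially many cells, and step 1 solves a nonmonotone VI. The algorithm is economical in experiments and observations, and we make no claim that it runs in polynomial time. \oprocend
\end{remark}

\section{Lower bound for CVaR-based routing games}\label{sec:lower}

We hide an ordering of a large set of addresses in the joint law of the edge costs. We then design the game so that every approximate equilibrium reveals the last address in the ordering.

Throughout this section, $\alpha\le1/2$. We use integers $\nu_1\ge0$, $\nu_2\ge2$ and $\nu_3\ge1$, chosen at the end, such that $R:=2^{\nu_3}\le1/\alpha$. Put
\[
\nu:=\nu_1+\nu_2+\nu_3,\qquad S:=2^\nu,\qquad\ell:=\nu_2+\nu_3+2,\qquad\theta:=(20\,\nu\,2^{\nu_2})^{-1/2}.
\]
We write $\poly$ for any quantity bounded by a polynomial in $\nu$ with absolute degree and coefficients.

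An \emph{address} is an element of $\{0,1\}^\nu$. A \emph{line} is an ordering $(v_1,\dots,v_S)$ of all addresses with $v_1=0$. The \emph{word} of $v_t$ is $(v_{t-1},v_{t+1})\in\{0,1\}^{2\nu}$, where $v_0:=v_1$ and $v_{S+1}:=v_S$.

\subsection{A fixed point at the end of a line}
Let $\XX:=[-1,2]^{2\nu+1}$, and write its points as $x=(x',x'',x_*)$ with $x',x''\in\real^\nu$. A vector in $\real^\nu$ is \emph{sharp} if it is within $1/4$ of an address in the maximum norm. The map $\rd$ rounds each coordinate to the nearer of $0$ and $1$, with ties going to $0$. The next lemma is a version of the construction in \cite{HPV,Rub}. We include a proof because we need property (iii) in this form.

\begin{lemma}\longthmtitle{Embedding a line}\label{le:line}
To each line one can associate a map $\Psi:\XX\to\XX$ with the following properties.
\begin{enumerate}
\item[(i)] $\Psi$ is $O(\sqrt\nu)$-Lipschitz.
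\item[(ii)] If $\norm{\Psi(x)-x}<10^{-4}$, then $\norm{x'-v_S}\le1/50$.
\item[(iii)] One algorithm, independent of the line, computes $\Psi(x)$ to accuracy $\delta$ from a rational $x$ and two strings, in time polynomial in the input length and $\log(1/\delta)$. It requires only that the first string be the word of $\rd(x')$ if $x'$ is sharp, and that the second be the word of $\rd(x'')$ if $x''$ is sharp.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathbf e:=(0,0,1)$. For $t<S$, let $A_t$ be the segment from $(v_t,v_t,0)$ to $(v_t,v_{t+1},0)$, and let $B_t$ be the segment from there to $(v_{t+1},v_{t+1},0)$. Consider the polygonal curve that descends the half-line $\real_{\ge0}\mathbf e$ to the origin and then follows $A_1,B_1,\dots,A_{S-1},B_{S-1}$.

Its pieces have length at least one, and consecutive pieces are orthogonal. Any other two pieces are at least $1/2$ apart. To see this, note that the first block is constant on $A_t$, the second is constant on $B_t$, and both vanish on the half-line. Also, an address is at distance at least $1/2$ from the segment joining two other addresses.

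Replace each corner by a tangent quarter circle of radius $1/20$, and call the resulting curve $\Gamma$. A ball of radius $1/5$ meets at most two pieces of the polygonal curve, and these are consecutive. Hence, within any ball of radius $1/10$, the curve $\Gamma$ is part of a plane curve made of two orthogonal segments and the arc joining them. For $x$ within $1/40$ of $\Gamma$, the nearest point $\pi(x)\in\Gamma$ is therefore unique. Both $\pi(x)$ and the forward unit tangent $T(x)$ at $\pi(x)$ are locally Lipschitz there, with an absolute constant.

With $\rho:=200\operatorname{dist}(x,\Gamma)$, define
\[
V(x):=\begin{cases}
(1-\rho)T+200(\pi-x),&0\le\rho\le1,\\
(1-\rho)T+200(2-\rho)(\pi-x),&1\le\rho\le2,\\
(\rho-3)T+(\rho-2)\mathbf e,&2\le\rho\le3,\\
\mathbf e,&\rho\ge3.
\end{cases}
\]
This field is $O(1)$-Lipschitz, and $\norm V\le2$. Put $\bar x:=(x',x'',0)$ and
\[
\Psi(x):=\Pi_\XX\Big(x+\tfrac14\big(V(x)-[x_*-1]^+\bar x\big)\Big).
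\]
Property (i) follows because $\norm{\bar x}=O(\sqrt\nu)$.

For (ii), suppose that $x$ is farther than $1/50$ from the endpoint $(v_S,v_S,0)$. If $\rho<3$, then $\pi(x)$ is not the endpoint, so $\pi-x$ is orthogonal to $T$. Also, $\mathbf e^\top T\le0$ along $\Gamma$. In each of the four cases, it follows that $\norm{V(x)}\ge1/2$.

On $\Gamma$, the first $2\nu$ coordinates lie in $[0,1]$ and the last is nonnegative. Where $\rho\ge3$, we have $V=\mathbf e$. So the projection can act only by capping the last coordinate at $2$, and only if $x_*>3/2$. If $x_*>1$, the part of $V$ orthogonal to $\mathbf e$ is a nonpositive multiple of $\bar x$, and subtracting $[x_*-1]^+\bar x$ does not decrease the norm. Three cases remain.
\begin{itemize}
\item If $x_*\le3/2$, then $\norm{\Psi(x)-x}\ge1/8$.
\item If $x_*>3/2$ and $\norm{\bar x}\ge1/400$, the first $2\nu$ coordinates move by at least $1/3200$ in norm.
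\item If $x_*>3/2$ and $\norm{\bar x}<1/400$, then $\rho<1/2$ and $T=-\mathbf e$, so the last coordinate decreases by at least $1/8$.
\end{itemize}
This proves (ii).

For (iii), let $\Gamma_t$ be the part of $\Gamma$ between the midpoints of $A_{t-1}$ and $B_t$. For $t=1$ it starts with the whole vertical part, and for $t=S$ it stops at the endpoint. It is determined by $v_t$ and its word. Suppose $\rho<3$. Then $\pi(x)$ lies on the vertical part (take $t=1$), on some $A_t$ or an arc adjacent to it, or on some $B_{t-1}$. In all cases $\pi(x)\in\Gamma_t$. In the first two cases $x'$ is sharp and rounds to $v_t$, and in the third the same is true of $x''$.

It thus suffices to find the nearest point on the at most two curves $\Gamma_t$ indicated by the sharp blocks of $x$. If there is no such point within $3/200$, then $V=\mathbf e$. The computation takes polynomially many arithmetic operations and $O(1)$ square roots and comparisons of distances, so it can be carried out to any accuracy in polynomial time.
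\end{proof}

\subsection{Storing a table in the correlations}
A \emph{bundle} is a set of parallel edges. Our network is a series of bundles, with one unit of demand from the first vertex to the last. A path chooses one edge in each bundle. At any feasible flow, at most one edge per bundle carries more than $1/2$. We call such an edge \emph{loaded}.

Write addresses as $v=(a,z,r)$, with blocks of lengths $\nu_1,\nu_2,\nu_3$. A \emph{table} is a map $b:\{0,1\}^\nu\to\{\pm1\}$. It is \emph{flat} if
\begin{equation}\label{eq:flat}
\Big|\theta\sum_zb(a,z,r)\prod_{j=1}^{\ell-2}y_{j,(z,r)_j}\Big|\le1
\end{equation}
for all $a$, $r$ and all signs $y_{j,0},y_{j,1}\in\{\pm1\}$. By Hoeffding's inequality and a union bound, a uniformly random table fails to be flat with probability at most
\begin{equation}\label{eq:flatprob}
2^\nu\cdot4^\nu\cdot2e^{-10\nu}.
\end{equation}

A \emph{bank} consists of the following $\ell$ bundles:
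\begin{itemize}
\item one bundle with $2^{\nu_1}$ edges, labeled by $a$;
\item for each $j\in[\ell-2]$, a bundle with edges $(j,0)$ and $(j,1)$, representing the $j$-th bit of $(z,r)$;
\item one bundle with two edges, labeled by a \emph{guess} $s\in\{\pm1\}$.
\end{itemize}
Edges of the first two kinds are \emph{address edges}. A path selects an address and a guess in the bank. A flow \emph{exposes} the address $v$ in the bank if all address edges of $v$ are loaded. It exposes at most one address there.

A flat table $b$ defines random costs on the bank as follows. Draw $r^*\in\{0,1\}^{\nu_3}$ and signs $Y_*$, $Y_{j,0}$, $Y_{j,1}$ independently and uniformly. Given these, draw independent signs $Y_a$ with means
\begin{equation}\label{eq:mean}
\theta\,Y_*\sum_zb(a,z,r^*)\prod_{j=1}^{\ell-2}Y_{j,(z,r^*)_j}.
\end{equation}
This is possible by \eqref{eq:flat}. Put $\psi(f):=\min\{1,[6f-3]^+\}$, $\ell_0:=\lfloor\ell/2\rfloor$ and $\varsigma:=(-1)^{\ell-\ell_0}$. An address edge $e$ costs $\psi(f_e)(1+Y_e)/2$. If it represents a bit of $r$ and its label agrees with that bit of $r^*$, it costs $\ell$ more. The guess edge $s$ costs $(1+\varsigma sY_*)/2$.

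Let $Z_p(h)$ be the total cost of path $p$ in the bank. With $\eta_{\rm b}:=\ell\nu_3+\ell_0$, define the \emph{memory term}
\[
\Omega_p(h):=R\,\Eb[Z_p(h)-\eta_{\rm b}]^+ .
\]

\begin{lemma}\longthmtitle{Properties of a bank}\label{le:bank}
The following hold for every flat table $b$ and every feasible flow $h$.
\begin{enumerate}
\item[(i)] For every path, $\Pb(Z_p(h)>\eta_{\rm b})\le1/R$ and $0\le\Omega_p(h)\le\ell$.
\item[(ii)] Let $p$ select the address $v$ and the guess $s$, and suppose its address edges carry flow at least $2/3$. Then $\Omega_p(h)=\omega-\gamma\theta\,s\,b(v)$, where $\omega$ and $\gamma\ge1/(4\ell)$ depend only on $\ell$.
\item[(iii)] The costs of all edges of the bank are determined by $h$, $r^*$, $Y_*$ and the signs of the loaded address edges. Given $r^*$, these signs and $Y_*$ are independent and uniform, unless $h$ exposes an address $v=(a,z,r)$ with $r=r^*$. In that case their density with respect to the uniform law is $1+\theta b(v)\chi$, where $\chi$ is their product.
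\end{enumerate}
\end{lemma}
\begin{proof}
Let $p$ select $(a,z,r)$. If $r^*\ne r$, then $Z_p\le\ell(\nu_3-1)+\ell\le\eta_{\rm b}$. If $r^*=r$, then $Z_p\le\ell\nu_3+\ell$. This proves (i).

The first claim of (iii) holds because $\psi$ vanishes on $[0,1/2]$. Among the listed signs there is at most one $Y_a$, and the others are independent and uniform. Condition on those others and on $r^*$. Every product in \eqref{eq:mean} that contains the sign of an unloaded edge has conditional mean zero. A product survives only if all the edges $(j,(z,r^*)_j)$ are loaded, which happens for at most one $z$. This proves (iii).

For (ii), condition on $r^*=r$. Then $Z_p-\eta_{\rm b}=I-\ell_0$, where $I$ counts the plus signs among the $\ell$ signs attached to the edges of $p$, the guess edge having the sign $\varsigma sY_*$. By (iii), these signs have density $1+\varsigma\theta sb(v)(-1)^{\ell-I}$. The second forward difference of $i\mapsto[i-\ell_0]^+$ is $\one[i=\ell_0-1]$. Its $\ell$-th forward difference at zero is therefore
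\[
\sum_{i=0}^\ell(-1)^{\ell-i}\binom\ell i[i-\ell_0]^+=(-1)^{\ell-1-\ell_0}\binom{\ell-2}{\ell_0-1}.
\]
This gives (ii) with $\gamma=2^{-\ell}\binom{\ell-2}{\ell_0-1}$. The binomial coefficient is central, so $\gamma\ge1/(4\ell)$.
\end{proof}

\subsection{Construction of the game}
Fix a line and, for each address $v$, a \emph{mask} in $\{0,1\}^{2\nu}$. Attach $4\nu$ bits to $v$: its mask, and the sum modulo two of its mask and its word. Read as signs, these bits form $4\nu$ tables whose entries at $v$ determine the word of $v$. In this subsection we assume that all the tables are flat. We use two groups of $4\nu$ banks, and store each table once in each group.

Let $\delta:=c/\nu$, where $c>0$ is a small absolute constant fixed in the proof of Proposition~\ref{pr:decode}. Represent each coordinate of a point by $M$ bits $u_i$ as $-1+3\sum_{i=1}^M2^{-i}u_i$. Take $M=O(\log\nu)$ so large that every point of $\XX$ is within $\delta$ of the resulting grid. Let $\enc$ be the affine map from bits to points, extended to real arguments. A \emph{register} is a set of $(2\nu+1)M$ bundles, each with two edges labeled $0$ and $1$.

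By Lemma~\ref{le:line}(iii), there is a Boolean circuit of size $\poly$ and fan-in two, independent of the line and the masks, with the following behavior. Its inputs are a grid point $y$ and one guess per bank. Its outputs are $\rd(y')$, $\rd(y'')$ and a grid point $\widehat\Psi$. Call the guesses \emph{correct} if those of the first group equal the table entries at $\rd(y')$ whenever $y'$ is sharp, and those of the second group equal the entries at $\rd(y'')$ whenever $y''$ is sharp. For correct guesses,
\begin{equation}\label{eq:circuit}
\norm{\widehat\Psi-\Psi(y)}\le2\delta .
\end{equation}

The network consists of the $8\nu$ banks, two registers $X$ and $\widetilde X$, a two-edge bundle for each wire of the circuit, and a two-edge \emph{type bundle}. The guess bundles of the banks serve as the bundles of the corresponding input wires. According to its edge in the type bundle, a path is a \emph{solver} or a \emph{copier}. The flows on these two edges are $f_{\rm sol}$ and $f_{\rm cop}$. A path is \emph{valid} if
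\begin{itemize}
\item its choices on the wires respect all gates;
\item it selects the address $\rd(y')$ in every bank of the first group, and $\rd(y'')$ in every bank of the second;
\item as a solver, it spells $\widehat\Psi$ in $\widetilde X$ and takes edge $1$ throughout $X$;
\item as a copier, it spells $y$ in $X$ and takes edge $1$ throughout $\widetilde X$.
\end{itemize}
Each choice of a type, a grid point $y$ and the guesses extends to exactly one valid path. Using the flows on the edges labeled $1$ in the two registers, define
\[
x(h):=\enc\big((4f_e-3)_{e\in X}\big),\qquad\tilde x(h):=\enc\big(((4f_e-1)/3)_{e\in\widetilde X}\big).
\]
At equilibrium, solvers will read $x(h)$ and write approximately $\Psi(x(h))$ into $\tilde x(h)$. Copiers will write $\tilde x(h)$ back into $x(h)$.

An \emph{elementary term} is a function of the path and the flow of the form $\chi_1\chi_2\chi_3\,\varphi$. Here each $\chi_i$ indicates that the edge of the path in a given bundle belongs to a given set, possibly the whole bundle. The factor $\varphi$ is either $1$ or the flow on the edge of the path in a given bundle. We use three nonnegative combinations of elementary terms.
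\begin{itemize}
\item $\Phi^1_p$ counts the violations of validity, one gate or one bit at a time. Each violation is a conjunction of at most three indicators.
\item $\Phi^2_p(h)$ equals $f_{\rm sol}$ for solvers and $3f_{\rm cop}$ for copiers.
\item $\Phi^3_p(h)$ equals $\norm{y-x(h)}^2$ on valid solvers and $\norm{y-\tilde x(h)}^2$ on valid copiers, up to an additive term that depends only on $h$ and the type.
\end{itemize}
To construct $\Phi^3$ for solvers, expand $\norm y^2-2y^\top x(h)$ and drop the monomials that contain no bit of $y$. Each remaining monomial is a multiple of $\chi\varphi$, where $\chi$ is a product of one or two bits, and $\varphi$ is $1$ or the flow on an edge labeled $1$ in $X$. All valid solvers use these edges. If a coefficient is negative, replace $-\chi\varphi$ by $(1-\chi)\varphi$. This adds the same amount for all valid solvers, and $1-\chi$ is a sum of products of at most two indicators. Finally, multiply by the indicator of the type. Copiers are treated in the same way.

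Define
\begin{equation}\label{eq:Phi}
\Phi_p(h):=W_1\Phi^1_p+W_2\Phi^2_p(h)+W_3\Phi^3_p(h)+\sum_{\text{banks}}\Omega_p(h).
\end{equation}
Here $W_3:=(8\nu\ell+1)/\delta^2$. Let $B\le\poly$ bound the sum of the last two terms in \eqref{eq:Phi} over all paths, flows and flat tables. Put $W_2:=(B+1)/\delta$ and $W_1:=3W_2+B+1$. The number of elementary terms and their coefficients are bounded by $\poly$, and do not depend on the tables.

\begin{lemma}\longthmtitle{Realizing $\Phi$ as a CVaR}\label{le:realize}
There are $1$-admissible costs and constants $\eta_0$ and $0<U_0\le\poly$ such that $F_p(h)=\eta_0+\Phi_p(h)/U_0$ for all paths and feasible flows. The law of the costs is a mixture whose weights do not depend on the tables. The tables enter only through one component per bank. That component has weight at most $\alpha R/(16\nu)$ and consists of the random costs of the bank, shifted and scaled by known constants.
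\end{lemma}
\begin{proof}
An elementary term equals $[Z_p-3]^+$, where $Z_p:=\chi_1+\chi_2+\chi_3+\varphi$ is a sum of nonnegative nondecreasing affine edge costs. Thus each elementary term and each bank comes with an additive path cost $Z_p$ and a threshold $\eta\in\{3,\eta_{\rm b}\}$.

Let $W$ be $8\nu$ plus the sum of the coefficients of all elementary terms in \eqref{eq:Phi}. Select an elementary term with coefficient $u$ with probability $\alpha u/(2W)$, and select each bank with probability $\alpha R/(2W)$. Since $\alpha R\le1$, these probabilities sum to at most $1/2$. With the remaining probability, take $Z_p=0$ and $\eta=0$.

Put $\bar\eta:=\max\{3,\eta_{\rm b}\}$. Use the edge costs that define the selected $Z_p$, add $\bar\eta-\eta$ to both edges of the type bundle, and divide all costs by $U$. Choose $U\le\poly$ so that, along every path, the costs at flow one sum to at most one, and so do the Lipschitz constants. Then
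\[
C_p=\eta_0+(Z_p-\eta)/U,\qquad\eta_0:=\bar\eta/U .
\]
Lemma~\ref{le:bank}(i) gives $\Pb(C_p>\eta_0)\le\alpha/2$, while $\Pb(C_p\ge\eta_0)\ge1/2\ge\alpha$. By \eqref{eq:quantile},
\[
F_p=\eta_0+\alpha^{-1}\Eb[C_p-\eta_0]^+=\eta_0+\Phi_p/(2WU).\qedhere
\]
\end{proof}

\begin{proposition}\longthmtitle{Approximate equilibria reveal the end of the line}\label{pr:decode}
There is $U_1\le\poly$ such that, in the game of Lemma~\ref{le:realize}, $\gap(h)\le\theta/U_1$ implies $\rd(x(h)')=v_S$.
\end{proposition}
\begin{proof}
Take $U_1:=2\ell U_0/\delta$. Call a path \emph{good} if $\Phi_p(h)<\min_{p'}\Phi_{p'}(h)+\theta/(2\ell)$, and note that $\theta/(2\ell)<1$. By Markov's inequality, the other paths carry total flow at most $\delta$. A valid path has $\Phi_p\le3W_2+B$, and an invalid one has $\Phi_p\ge W_1$. So good paths are valid.

We first show that $|f_{\rm sol}-3/4|\le\delta$. Otherwise, the values of $W_2\Phi^2$ for the two types differ by $W_2|4f_{\rm sol}-3|>B+1$, and no path of the more expensive type is good. That type carries flow at least $1/4>\delta$, a contradiction.

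Let $\bar y\in\XX$ be the flow-weighted mean of $y$ over good copiers, and let $\overline\Psi\in\XX$ be that of $\widehat\Psi$ over good solvers. An edge labeled $1$ in $X$ carries flow $3/4+\bar u/4+O(\delta)$, where $\bar u$ is the mean of the corresponding bit over good copiers. An edge labeled $1$ in $\widetilde X$ carries $1/4+3\bar u/4+O(\delta)$, where $\bar u$ is now the mean over good solvers. Hence
\begin{equation}\label{eq:means}
\norm{x(h)-\bar y}=O(\delta\sqrt\nu),\qquad\norm{\tilde x(h)-\overline\Psi}=O(\delta\sqrt\nu).
\end{equation}

Compare a good solver with a valid solver whose grid point is nearest to $x(h)$. Their memory terms differ by at most $8\nu\ell$ in total. By the choice of $W_3$, the value $\norm{y-x(h)}^2$ of the good solver exceeds the minimum over the grid by at most $\delta^2$. The same argument applies to copiers and $\tilde x(h)$. Using \eqref{eq:means}, and averaging over good copiers, we obtain
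\begin{equation}\label{eq:close}
\norm{y-\bar y}=O(\delta\sqrt\nu)\ \text{ for every good solver},\qquad\norm{\bar y-\overline\Psi}=O(\delta\sqrt\nu).
\end{equation}

Next we show that every good solver has correct guesses. Suppose its block $y'$ is sharp, and let $v=\rd(y')$. For small $c$, \eqref{eq:close} shows that the first block of every good solver rounds to $v$. In each bank of the first group, the address edges of $v$ then carry flow at least $3/4-2\delta\ge2/3$. If the guess in one of these banks is wrong, consider the valid solver that has this guess corrected, with the same $y$ and the same other guesses. By Lemma~\ref{le:bank}(ii), one memory term decreases by $2\gamma\theta\ge\theta/(2\ell)$. All other terms of \eqref{eq:Phi} are unchanged. This is impossible for a good path. The second group is handled in the same way.

Thus \eqref{eq:circuit} holds for all good solvers. With \eqref{eq:close} and Lemma~\ref{le:line}(i), this yields $\norm{\overline\Psi-\Psi(\bar y)}=O(\delta\nu)$, and so
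\[
\norm{\Psi(\bar y)-\bar y}=O(\delta\nu)=O(c).
\]
The implied constants in these estimates do not depend on $c$. For small $c$, Lemma~\ref{le:line}(ii) gives $\norm{\bar y'-v_S}\le1/50$, and \eqref{eq:means} then gives $\rd(x(h)')=v_S$.
\end{proof}

\subsection{The cost of finding the end of the line}

\begin{proposition}\longthmtitle{Information bound}\label{pr:info}
Suppose that a scheme achieves $\gap(h)\le\theta/U_1$ with probability at least $2/3$ in every game constructed above. If it always uses at most $K$ iterations, then $K\ge S/(500\nu)$. If it always uses at most $\Ntot$ samples, then $\Ntot\ge S/(400\alpha\theta^2)$. Both bounds hold even if the scheme observes all edge costs.
\end{proposition}
\begin{proof}
With each sample, reveal the selected component of the mixture in Lemma~\ref{le:realize}. If it is a bank, also reveal $r^*$, $Y_*$ and the signs of its loaded address edges. These data determine all edge costs. Their law is given by Lemma~\ref{le:bank}(iii). Since $\theta\le1/4$, that formula defines a probability law for arbitrary tables, whether or not they are flat or come from a line. We may therefore run the scheme, with its budget enforced, on any collection $\mathbf b$ of $4\nu$ tables. Let $P_{\mathbf b}$ be the law of the whole run, including the output, and let $\Eb_{\mathbf b}$ be the corresponding expectation.

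For an address $v$, let $I(v)$ indicate that some iterate exposes $v$ in some bank. Let $N(v)$ be the sum, over all samples, of the fraction of the banks in which the current iterate exposes $v$. Under the respective budgets,
\begin{equation}\label{eq:budget}
\sum_vI(v)\le8\nu K,\qquad\sum_vN(v)\le\Ntot .
\end{equation}
If $\mathbf b$ and $\tilde{\mathbf b}$ differ only on a set $D$ of addresses, we claim that the total variation distance satisfies
\begin{equation}\label{eq:tv}
\TV(P_{\mathbf b},P_{\tilde{\mathbf b}})\le\sum_{v\in D}\Eb_{\mathbf b}I(v),\qquad
\TV(P_{\mathbf b},P_{\tilde{\mathbf b}})^2\le\alpha\theta^2\sum_{v\in D}\Eb_{\mathbf b}N(v).
\end{equation}
The first bound follows by coupling the two runs until an address of $D$ is exposed. For the second, consider one sample and one bank in which an address $(a,z,r)\in D$ is exposed. The probability that this bank is selected and $r^*=r$ is at most $\alpha/(16\nu)$. Given that event, the Kullback--Leibler divergence between the two observations is at most $\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2$. Outside such events the conditional laws agree. By the chain rule, the divergence of $P_{\mathbf b}$ from $P_{\tilde{\mathbf b}}$ is at most $2\alpha\theta^2\sum_{v\in D}\Eb_{\mathbf b}N(v)$. Pinsker's inequality \cite{BLM} bounds $\TV^2$ by half the divergence, which proves \eqref{eq:tv}.

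Now draw a line $\mathbf v=(v_1,\dots,v_S)$ and all masks uniformly and independently. Independently, draw $i$ uniformly from $\{1,\dots,S/4\}$ and $j$ uniformly from $\{S/2+1,\dots,3S/4\}$. Define the line
\[
\mathbf v':=(v_1,\dots,v_i,\ v_{j+1},\dots,v_S,\ v_{i+1},\dots,v_j).
\]
Let $\mathbf b$ and $\mathbf b'$ be the tables of $\mathbf v$ and $\mathbf v'$, with the same mask at each address. For fixed $(i,j)$, the map $\mathbf v\mapsto\mathbf v'$ is a bijection. So $(\mathbf v',\mathbf b')$ has the same law as $(\mathbf v,\mathbf b)$, and is also independent of $(i,j)$.

The two collections differ only at $v_i,v_{i+1},v_j,v_{j+1}$ and $v_S$. Let $\mathbf b''$ agree with $\mathbf b$ at $v_S$ and with $\mathbf b'$ elsewhere. Then $\mathbf b$ and $\mathbf b''$ differ only at positions $i,i+1,j,j+1$ of $\mathbf v$. Likewise, $\mathbf b'$ and $\mathbf b''$ differ only at position $i+S-j$ of $\mathbf v'$. Each of these five positions takes any given value with probability at most $4/S$. Apply \eqref{eq:tv} to the pairs $(\mathbf b,\mathbf b'')$ and $(\mathbf b',\mathbf b'')$. By \eqref{eq:budget}, the triangle inequality and Jensen's inequality, we obtain under the respective budgets
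\begin{equation}\label{eq:tvmean}
\Eb\,\TV(P_{\mathbf b},P_{\mathbf b'})\le\frac{160\,\nu K}S,\qquad
\Eb\,\TV(P_{\mathbf b},P_{\mathbf b'})\le6\sqrt{\frac{\alpha\theta^2\Ntot}S}.
\end{equation}

Because of the masks, each single table is uniformly random. By \eqref{eq:flatprob}, all $4\nu$ tables are flat with probability at least $0.99$. The map $h\mapsto\rd(x(h)')$ does not depend on the tables. By Proposition~\ref{pr:decode}, its value at the output is $v_S$ with probability at least $0.66$ when the scheme runs on $\mathbf b$. Similarly, it is $v_j$ with probability at least $0.66$ when the scheme runs on $\mathbf b'$. Since $v_j\ne v_S$, we have $\Eb\,\TV(P_{\mathbf b},P_{\mathbf b'})\ge0.32$. Both claims now follow from \eqref{eq:tvmean}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Let $c_1$ be a large absolute constant and let $c_0\ge c_1$. Take $2^{\nu_1}$, $2^{\nu_2}$ and $2^{\nu_3}$ to be the largest powers of two not exceeding
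\[
\frac m{\Lambda^{c_1}},\qquad\frac1{\epsilon^2\Lambda^{c_1}},\qquad\frac1\alpha,
\]
respectively. The hypotheses give $\nu_1\ge0$, $\nu_2\ge2$, $\nu_3\ge1$ and $\nu\le2\Lambda$. Since $\Lambda\ge2$, each quantity denoted by $\poly$ is at most a power of $\Lambda$ whose exponent does not depend on $c_1$.

The network has at most $2^{\nu_1}\poly$ edges, and $\log n\le\poly$. Also, $\theta\ge\epsilon\Lambda^{c_1/2}/\sqrt{40\Lambda}$. For large $c_1$, there are therefore at most $m$ edges and $\epsilon\le\theta/U_1$. So Proposition~\ref{pr:info} applies, with
\[
S\ge\frac m{8\alpha\epsilon^2\Lambda^{2c_1}},\qquad\frac1{\theta^2}\ge\frac1{\epsilon^2\Lambda^{c_1}}.
\]
Choosing $c_0$ sufficiently large in terms of $c_1$ gives both bounds.
\end{proof}

\begin{remark}\longthmtitle{Comparison with sample average approximation}
Suppose that each sample revealed the entire functions $c_e(\cdot,\xi)$. Apply Lemma~\ref{le:tail}, with $\tau$ as in Section~\ref{sec:upper}, to every path, every threshold in $\Theta_\tau$, and every point of a grid of mesh $\tau/(mL)$ in the cube $[0,1]^m$ of edge flows. Since $n\le2^m$, a union bound shows that $O(m\Lambda/(\alpha\epsilon^2))$ samples make the empirical CVaR uniformly accurate to $5\tau\le\epsilon/2$ with probability at least $2/3$. Every solution of the empirical VI is then an $\epsilon$-equilibrium. Theorem~\ref{th:main}(ii) thus separates the model of \cite{VC} from that of \cite{C19,C22} by a factor of at least $1/(\alpha\epsilon^2)$, up to logarithms. \oprocend
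\end{remark}

\begin{remark}\longthmtitle{Comparison with risk-neutral users}
In the games of Lemma~\ref{le:realize}, each path cost is $1$-Lipschitz in $h$ for the norm $\norm{\cdot}_1$. If the users of such a game minimize expected cost, the VI is a smooth convex program on the simplex. Stochastic mirror descent \cite{NJLS} solves it with a number of samples polynomial in $1/\epsilon$ and $\log n$. The factor $m$ in the lower bound is therefore caused by risk aversion. \oprocend
\end{remark}

\section{Conclusions}
We have shown that CVaR-based Wardrop equilibria can be learned from sampled cost values without monotonicity of the CVaR map. In the range of parameters of Theorem~\ref{th:main}, and up to polylogarithmic factors, $m/(\alpha\epsilon^2)$ iterations and $m/(\alpha^2\epsilon^4)$ samples are necessary and sufficient, and one algorithm attains both bounds. The hard instances use correlated, piecewise affine costs. The optimal rates for independent edges and for affine costs remain open. So does the question of whether the factor $\log n$ is needed in the total number of samples when there are exponentially many paths.

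\end{document}
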